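# Clustering Without Restarts: The Cost of Strictly Local Splits and Merges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interactive clustering model of Balcan and Blum, a user guides an algorithm to a target $k$-clustering of $m$ points by split and merge requests. We study *strictly local* algorithms, which always display a partition and change only the clusters that a request names. For disjunctions over $n$ variables, where $O(n^2)$ requests suffice if restarts are allowed, such algorithms need $2^{\Theta(\sqrt n)}$ requests in the worst case over $k$, and $2^{\Omega(n^{1/3})}$ already for $k=2$. For a worst-case finite class $C$ and fixed $k\ge2$, they need $|C|^k$ requests up to logarithmic factors, in place of $O(\log|C|)$. For axis-parallel boxes in fixed dimension $d$, with $k\ge2$ and large $m\ge k^{d+1}$, they need $\Theta((k\log m)^d)$. The lower bounds hold for randomized algorithms and use no computational assumptions.

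## 1 Introduction

Someone who asks for one cluster to be split will usually expect the other clusters to stay as they are. The algorithm of Balcan and Blum [3] for intervals behaves this way. Their two algorithms for disjunctions each give something up. The first uses $O(n)$ requests and leaves unnamed clusters alone, but its clusters overlap. The second uses $O(n^2)$ requests and displays a partition, but it starts over after every split. Their generic algorithm also rebuilds the clustering in each round.

Can these algorithms be improved so that they display a partition *and* leave unnamed clusters alone? We call an algorithm with both properties *strictly local*. We show that this improvement is impossible without a large loss, and we determine the size of the loss.

The difficulty appears in a small example. Suppose that items have $T$ attributes with $k$ values each, that every combination occurs, and that the user wants the items grouped by one attribute. An algorithm that may start over tries the attributes in turn and receives fewer than $T$ requests. A strictly local algorithm that guesses wrongly is left with $k$ pieces. It cannot reunite them, because the user only asks to merge clusters that lie inside one target cluster. Each further guess cuts the pieces again, and all the fragments must eventually be merged, one request at a time. The algorithm can hedge by trying different attributes in different pieces, or by cutting in irregular shapes. We prove that, whatever it does, the user can force $\binom{T+k-1}{T}$ fragments in expectation.

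Our results for strictly local algorithms and a worst-case user are as follows.

1. **Disjunctions.** With $k=\lfloor\sqrt n\rfloor$ clusters, $\Omega(4^{\sqrt n}/n^{1/4})$ requests are necessary, even if each cluster is a single variable. A simple randomized algorithm uses $e^{2\sqrt n}\,\mathrm{poly}(n)$ requests for monotone disjunctions and any $k$. For $k=2$ we prove a lower bound of $2^{\Omega(n^{1/3})}$.
2. **Conjunctions.** For every fixed $\delta>0$, polynomially many clusters can force $2^{(1-\delta)n}$ requests. The trivial algorithm uses at most $2^n$.
3. **General classes.** For fixed $k\ge2$, every finite class can be clustered with $O(|C|^k\log^3|C|)$ requests, and some classes require $\Omega(|C|^k/\log^2|C|)$.
4. **Boxes.** In fixed dimension $d$, for $k\ge2$ and large $m\ge k^{d+1}$, the worst-case number of requests is $\Theta((k\log m)^d)$. So a strictly local extension of the interval algorithm to the plane must square its bound.

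### 1.1 Related work and motivation

Awasthi and Zadeh [2] improved the generic bound of [3] from $O(k^3\log|C|)$ to $O(k\log|C|)$; see also [6]. They also gave an algorithm for boxes with $O((kd\log m)^d)$ requests. Our upper bound for boxes is a lazy implementation of theirs. The new part is that this bound, although far above the generic $O(kd\log m)$, is optimal for strictly local algorithms in each fixed dimension.

The superpolynomial lower bounds that we know of in this model come from other restrictions. Balcan and Blum [3] limit the number of displayed clusters, and Lelkes and Reyzin [10] limit running time under cryptographic assumptions. Neither obstacle is present in the example above, which is solved quickly with $k$ displayed clusters once restarts are allowed.

The closest work is that of Awasthi, Balcan and Voevodski [1]. They argue that applications require local edits, and they give local algorithms when the target is stable with respect to a similarity function. Their basic split and merge procedures are strictly local. Their formal definition is weaker, since it restricts only which *points* move, and Section 7 shows that the difference matters. Our results describe the cost of strictly local procedures when a concept class is the only assumption. Such procedures also generalize the fixed trees of [4], because each cut may depend on all earlier feedback.

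## 2 Notation and Definitions

The data set $S$ has $m$ points, and the *target* is a partition of $S$ into $k$ nonempty clusters, each described by a concept in a class $C$. The algorithm knows $S$, $C$ and $k$. A set is *pure* for a clustering if it lies inside one of its clusters. If no clustering is mentioned, we mean the target.

The algorithm displays a partition of $S$. Until this equals the target, the user requests either split$(h)$ for an impure cluster $h$, or merge$(h,h')$ for two clusters whose union is pure. The target is fixed before the algorithm tosses any coins, but the user may choose among legal requests adaptively. We count the expected number of requests, for the worst target and user.

An algorithm is **strictly local** if it answers split$(h)$ by partitioning $h$ into two or more nonempty parts, answers merge$(h,h')$ by replacing $h,h'$ with any partition of $h\cup h'$, and changes no other cluster. Its initial partition is arbitrary. We place no limit on its running time, its memory, or the number and shape of its clusters. Requiring at least two parts loses nothing, since a user can repeat an ignored request.

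Write $h(x)$ for the displayed cluster containing $x$. A request lowers the number of clusters by at most one. So if at some moment the number of clusters is
$$L=\sum_{x\in S}\frac1{|h(x)|},\tag{1}$$
then at least $L-k$ more requests will follow.

The algorithms of Sections 3–5 start from the single cluster $S$ and answer a merge request by taking the union, so we describe only their response to splits. A merged cluster is pure and is never split. The splits therefore form a tree with root $S$. If this *split tree* has $L$ leaves, there are at most $2L$ requests.

We take disjunctions to be monotone. Allowing negated variables replaces $n$ by $2n$ in the upper bounds. We write $\log$ for $\log_2$.

## 3 Boxes

We start with the algorithm of [2], modified so that a cut is applied to a cluster only when the user names that cluster. On each axis, we divide the coordinate values that occur in $S$ into intervals called *strips*, initially one per axis. A *cell* is the set of data points in a product of strips.

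**Algorithm Lazy-Boxes.** On split$(h)$:

- While $h$ lies in a single cell, take each of that cell's $d$ strips that has at least two values and halve it by number of values.
- Replace $h$ by its nonempty intersections with the cells.

**Theorem 1.** *Lazy-Boxes is strictly local and clusters axis-parallel boxes in $\mathbb R^d$ with at most $2(2kd\lceil\log m\rceil+1)^d$ requests.*

**Proof:** The target boxes are defined by at most $2kd$ thresholds. Since $h$ is impure, one of these separates two points of $h$. Each iteration of the loop therefore halves a strip that has values on both sides of some threshold. This happens at most $\lceil\log m\rceil$ times per threshold. An iteration adds at most one strip per axis, so there are at most $(2kd\lceil\log m\rceil+1)^d$ cells. The leaves of the split tree are disjoint unions of cells. □

## 4 Disjunctions

The next algorithm marks the variables that it knows to be irrelevant and cuts along a random one of the others.

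**Algorithm Random-Variable.** On split$(h)$:

- Mark every variable that equals 1 on all of $h$.
- Choose uniformly an unmarked variable that is not constant on $h$, and divide $h$ according to its value.

A variable that occurs in a target disjunction is never marked, since the points satisfying it form a pure set. Each point of $h$ satisfies such a variable, so the second step is always possible.

The analysis would be easy if the order of marking were fixed in advance, but the user can adapt it to the algorithm's choices. The following lemma handles this with an exponential potential, in the manner of pessimistic estimators [12].

Consider an algorithm that answers a split by first permanently marking some of $n$ items and then choosing a random partition of $h$. Call an ordering $\pi$ of the items *compatible* if the marked set has at all times so far been an initial segment of $\pi$. Every run has a compatible ordering.

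**Lemma 1.** *Let $0<\varepsilon\le1$. Suppose that weights $u_\pi(h)\ge1$ are given for all orderings $\pi$ and nonempty sets $h\subseteq S$, with $u_\pi(S)\le M$. Suppose also that at each split of a cluster $h$, for each $\pi$ that is compatible after the marking, the total weight $U_\pi$ of the new parts satisfies*
$$U_\pi\le M\qquad\text{and}\qquad(1+\varepsilon)\,\mathbf E[U_\pi]\le u_\pi(h),$$
*where the expectation is conditional on the past. Then the expected number of requests is at most $2M(1+\varepsilon^{-1}\ln n!)$.*

**Proof:** Put $\lambda=\varepsilon/M$ and
$$X=\sum_{\pi\text{ compatible}}\exp\Big(\lambda\sum_{h}u_\pi(h)\Big),$$
where $h$ ranges over the current leaves of the split tree. Marking only removes terms from $X$. For $0\le y\le\varepsilon$ we have $e^y\le1+(1+\varepsilon)y$, so
$$\mathbf E[e^{\lambda U_\pi}]\le1+\lambda u_\pi(h)\le e^{\lambda u_\pi(h)}.$$
Thus no split increases $X$ in expectation, and there are fewer than $m$ splits. Initially $X\le n!\,e^{\lambda M}$. At the end $X\ge e^{\lambda L}$, where $L$ is the number of leaves. Jensen's inequality gives $\mathbf E[L]\le M+\lambda^{-1}\ln n!$. □

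Choosing at each split an outcome that does not increase $X$ gives a deterministic, though inefficient, algorithm with the same bound.

**Theorem 2.** *Random-Variable is strictly local and, for every $k$, clusters disjunctions over $\{0,1\}^n$ with $O(e^{2\sqrt n}\,n^2\log n)$ expected requests.*

**Proof:** Let $g(r)=\sum_j\binom rj/j!$. This function is increasing, and $g(r)\le\sum_j r^j/(j!)^2\le e^{2\sqrt r}$. Pascal's rule and the identity $\sum_{i<r}\binom ij=\frac r{j+1}\binom{r-1}j$ give
$$g(r)=g(r-1)+\frac1r\sum_{i=0}^{r-1}g(i).\tag{2}$$
This recurrence is known from the Random-Facet simplex rule [9, 11] on cubes [7].

Let $r_\pi(h)$ count the variables that are not constant on $h$ and that come, in $\pi$, after every variable that is identically 1 on $h$. Set $\varepsilon=1/n$ and $u_\pi(h)=(1+\varepsilon)^rg(r)$, where $r=r_\pi(h)$.

Suppose that $h$ is split and $\pi$ is compatible. The variables available to the algorithm are the last $r'$ of those counted by $r$, for some $1\le r'\le r$. The number $i$ of available variables that follow the chosen one is uniform on $\{0,\dots,r'-1\}$. The part on which the chosen variable is 1 has $r_\pi\le i$, and the other part has $r_\pi\le r-1$. By monotonicity of $g$ and (2),
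$$\mathbf E[U_\pi]\le(1+\varepsilon)^{r-1}\Big(g(r-1)+\frac1{r'}\sum_{i<r'}g(i)\Big)\le(1+\varepsilon)^{r-1}g(r).$$
Lemma 1 now applies with $M=2e\,g(n)$. □

## 5 A General Upper Bound

If we treat each concept as a variable, Theorem 2 gives $2^{O(\sqrt{|C|})}$ requests for every finite class. For small $k$ we can do better by spreading the guesses as evenly as possible over the concepts.

Let $n=|C|$. View a clustering as a set of $k$ concepts that partition $S$, and associate with it the uniform distribution on those concepts. For $D\subseteq C$, let $K_D$ be the convex hull of the distributions of the clusterings that use no concept of $D$.

**Algorithm Max-Entropy.** On split$(h)$:

- Mark every concept that contains $h$, and let $D$ be the set of all marked concepts.
- Let $p$ maximize the entropy $H(p)=\sum_c p(c)\ln(1/p(c))$ over $K_D$.
- Draw a clustering that avoids $D$ and includes each concept $c$ with probability $kp(c)$. Divide $h$ according to it.

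The target avoids $D$, so $K_D$ is nonempty. No unmarked concept contains $h$, so there are at least two parts.

**Theorem 3.** *Max-Entropy is strictly local and, for $k\ge2$, clusters any finite class $C$ with $O(k^4|C|^k\log^3|C|)$ expected requests.*

**Proof:** Let $Z(D)=\max_{q\in K_D}e^{H(q)}\in[1,n]$, with $Z(D)=0$ if $K_D$ is empty. If $p$ is the maximizer for $D$ and $D\subseteq D'$, we claim that
$$Z(D')\le(1-p(D'))\,Z(D).\tag{3}$$
This is a case of Csiszár's inequality for information projections [5], and we include the argument. Take any $q\in K_{D'}\subseteq K_D$. Entropy does not increase as we move from $p$ towards $q$. Differentiating at $p$ shows that the support of $q$ lies in that of $p$, and that $\sum_cq(c)\ln(1/p(c))\le H(p)$. By Jensen's inequality,
$$H(q)\le H(p)+\sum_{c:\,q(c)>0}q(c)\ln\frac{p(c)}{q(c)}\le H(p)+\ln(1-p(D')),$$
which proves (3).

Let $D_\pi(h)$ be the shortest initial segment of $\pi$ that includes all concepts containing $h$. Define
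$$\varepsilon=\frac1{k\ln n},\quad\beta=k(1+2\varepsilon)-1,\quad a=\frac{6k}\varepsilon,\quad u_\pi(h)=1+aZ(D_\pi(h))^\beta.$$
Suppose that $h$ is split, with marked set $D$ and compatible ordering $\pi$. Let $s_j$ be the mass under $p$ of the first $j$ concepts of $\pi$. If the $j$th concept is drawn and cuts a part out of $h$, then $D_\pi$ of that part includes these $j$ concepts, which include $D$. By (3),
$$\mathbf E[U_\pi]\le k+akZ(D)^\beta\sum_j(s_j-s_{j-1})(1-s_j)^\beta\le k+\frac{aZ(D)^\beta}{1+2\varepsilon},$$
because the sum is at most $\int_0^1(1-s)^\beta ds=1/(\beta+1)$.

We have $Z(D)\ge1$ and $(1+\varepsilon)k\le a\varepsilon/(1+2\varepsilon)$, so $(1+\varepsilon)\mathbf E[U_\pi]\le aZ(D)^\beta$. This is at most $u_\pi(h)$ because $D_\pi(h)\subseteq D$. Finally, $n^\beta=e^2n^{k-1}$, so Lemma 1 applies with $M=k(1+ae^2n^{k-1})=O(k^3n^{k-1}\log n)$. □

## 6 Lower Bounds

We now come to the main results. In each proof the target is random, and the user follows a script of split requests that forces many clusters. After the script it makes arbitrary legal requests. Averaging then gives the same bound for some fixed target. Whenever a script has a choice, it takes the first option in a fixed order. If the algorithm is undefined on some sequence of requests, we extend it in any strictly local way.

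### 6.1 Disjunctions and conjunctions

We first analyze the example from the introduction. Let $S=[k]^T$, encoded by the $kT$ Boolean variables "$x_i=a$". The target groups the points by one coordinate $i^*$, so each target cluster is a single variable.

**User Eliminate$(R)$.** Here $R$ is a set of coordinates containing $i^*$. Order $R$ at random subject to $i^*$ being last, and call all its members *live*.

1. While there is a cluster on which no live coordinate is constant, ask to split it.
2. If only one coordinate is live, stop. Otherwise retire the earliest live coordinate and return to Step 1.

All these requests are legal, since $i^*$ is always live.

**Lemma 2.** *Fix the algorithm's coins and all earlier requests, and suppose that $i^*$ is uniform on $R$. Let $G(x)$ be the number of coordinates in $R$ that are constant on $h(x)$ when Eliminate stops. For every $x\in S$ and every real $K\ge1$,*
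$$\mathbf E\big[K^{G(x)}\big]\ge\prod_{j=1}^{|R|}\Big(1+\frac{K-1}j\Big).$$

**Proof:** Each time Step 1 ends, some live coordinate is constant on $h(x)$. Choose one as the *guard* of $x$, keeping the previous guard if it is still live. By strict locality $h(x)$ only shrinks, so all former guards stay constant on it. Hence $G(x)$ is at least the number of distinct guards.

The ordering of $R$ is uniform, and the run so far depends only on the sequence of coordinates already retired. So when $j\ge2$ coordinates are live, the guard is retired next with conditional probability $1/j$, and a new guard is then needed. This step multiplies the expectation of $K^{\text{number of guards}}$ by $1+(K-1)/j$. The first guard supplies the factor $K$ for $j=1$. □

**Theorem 4.** *For $k\ge2$, every strictly local algorithm needs at least $\binom{T+k-1}T-k$ expected requests on this instance.*

**Proof:** Choose $i^*$ uniformly and run Eliminate$([T])$. When it stops, $|h(x)|\le k^{T-G(x)}$. By (1) and Lemma 2, the expected number of clusters is at least
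$$k^{-T}\sum_{x\in S}\mathbf E\big[k^{G(x)}\big]\ge\prod_{j=1}^T\frac{j+k-1}j=\binom{T+k-1}T.\qquad\square$$

**Corollary 1.** *For large $n$, strictly local algorithms over $\{0,1\}^n$ need*

*(a) $\Omega(4^{\sqrt n}/n^{1/4})$ expected requests for disjunctions with $k=\lfloor\sqrt n\rfloor$;*

*(b) at least $2^{(1-\delta)n}$ expected requests for conjunctions with some $k\le2n^{2/\delta}$, for any fixed $0<\delta<1$.*

**Proof:** Unused variables are set to zero. For (a), take $T=k$ and use $\binom{2k-1}k=\Omega(4^k/\sqrt k)$.

For (b), let $b=\lceil(2/\delta)\log n\rceil$, $k=2^b$ and $T=\lfloor n/b\rfloor$. Encode each coordinate in binary, so that "$x_i=a$" is a conjunction of $b$ literals. Then $\binom{T+k-1}T\ge(k/T)^T\ge2^{(1-\delta/2)(n-b)}$, which exceeds $2^{(1-\delta)n}+k$ for large $n$. □

Theorem 2 and Corollary 1(a) give the bound $2^{\Theta(\sqrt n)}$. Next we show that two clusters already rule out a polynomial bound. As in Theorem 8 of [3], we use a random target for which the user's split requests are very likely to be legal.

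**Theorem 5.** *For $k=2$, every strictly local algorithm for disjunctions over $\{0,1\}^n$ needs $2^{\Omega(n^{1/3})}$ expected requests.*

**Proof:** Let $T\ge6$ be even, $N=T(T+1)$ and $S=[N]^T$. We use the $T^2(T+1)$ variables "$x_i=a$", so we may take $T=\Theta(n^{1/3})$. Choose a coordinate $i^*$ and a nonconstant map $\chi:[N]\to\{0,1\}$ uniformly and independently. The target groups points by $\chi(x_{i^*})$, and both its clusters are disjunctions.

Call a cluster *narrow* in coordinate $i$ if its points take at most $T$ values there. The following script does not look at the target. All coordinates start live, and the script stops as soon as at least $2^{T/2}$ clusters are displayed.

1. While some cluster is narrow in no live coordinate, ask to split it.
2. Give each $x$ a guard, namely a live coordinate in which $h(x)$ is narrow, keeping the old guard if it is live. Give $x$ the weight $(T+1)^{G(x)}/m$, where $G(x)$ now counts the distinct guards that it has had.
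3. Retire the coordinate that guards the greatest total weight, and return to Step 1.

A cluster that is narrow in $G$ coordinates has at most $m(T+1)^{-G}$ points. By (1), the total weight $Y$ is therefore at most the number of clusters. Also $Y\ge1$. A retired coordinate guards weight at least $Y/T$, and the next execution of Step 2 multiplies that weight by $T+1$. So $Y$ at least doubles. Hence the script stops after at most $T/2$ retirements. It makes fewer than $2^{T/2}$ requests, since each one adds a cluster.

Fix the algorithm's coins, which determines the script. With probability at least $1/2$, the coordinate $i^*$ is never retired. In that case each requested cluster takes at least $T+1$ values in coordinate $i^*$, so it is pure with probability at most $2^{-T}$ over $\chi$. The whole script is thus legal with probability at least $1/2-2^{-T/2}>1/3$. A user who follows it for as long as it is legal forces at least $(2^{T/2}-2)/3$ expected requests. □

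### 6.2 General classes

For fixed $k$, Theorem 4 gives $\Omega(|C|^{k-1})$. To gain the remaining factor of nearly $|C|$, the user first makes the algorithm create many large clusters, and then runs Eliminate on all of them at once.

**Theorem 6.** *Fix $k\ge2$, and let $C$ consist of the $kT$ variables on $S=[k]^T$. As $T$ grows, every strictly local algorithm needs $\Omega(|C|^k/\log^2|C|)$ expected requests.*

**Proof:** Constants may depend on $k$. Let $T$ be large, and put
$$W=\Big\lfloor\frac T{2(k+2)\ln^2T}\Big\rfloor,\qquad K=ke^{-1/\ln T}\ge1.$$
Choose $i^*$ uniformly and fix the algorithm's coins.

The first phase of the script asks to split clusters with more than $m/W$ points until none remains. It does not depend on $i^*$. It is legal unless $i^*$ belongs to the set $F_0$ of coordinates that are constant on some requested cluster. Any two requested clusters are nested or disjoint, so fewer than $W$ of them are minimal. Each has at most $\log W$ constant coordinates, and every member of $F_0$ is constant on a minimal one. Hence $|F_0|\le W\log W\le T/2$.

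If this phase ends with at least $T^k$ clusters, we are done. Otherwise the clusters with fewer than $m/(2T^k)$ points cover less than half of $S$. Every cluster has at most $m/W$ points, so we can select $\lceil W/2\rceil$ clusters with at least $m/(2T^k)$ points each.

In each selected cluster $h$ we find a well-spread subset, by a standard step from communication complexity [8]. Choose a maximal set $J$ of coordinates for which some assignment $\alpha$ gives a set $A=\{x\in h:x_J=\alpha\}$ with $|A|\ge K^{-|J|}|h|$. The empty set qualifies, so $J$ exists. Since $|A|\le k^{-|J|}m$, we have $(k/K)^{|J|}\le2T^k$, and so $|J|\le(k+1)\ln^2T$. By maximality,
$$\text{a subset of $A$ that is constant on $s$ coordinates outside $J$ has at most $K^{-s}|A|$ points.}\tag{4}$$

Let $F$ be the union of $F_0$ and all the sets $J$. Then $|F|\le W(k+2)\ln^2T\le T/2$. Condition on $i^*\notin F$, which has probability at least $1/2$. The first phase is then legal, and $i^*$ is uniform on $R=[T]\setminus F$. The user now runs Eliminate$(R)$.

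The number of final clusters that meet a given $A$ is $\sum_{x\in A}1/|h(x)\cap A|$. By (4), this is at least the average of $K^{G(x)}$ over $A$. By Lemma 2, its expectation is at least
$$\prod_{j=1}^{|R|}\Big(1+\frac{K-1}j\Big)\ge e^{-k^2}|R|^{K-1}\ge e^{-k^2-k}(T/2)^{k-1}.$$
Here we used $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, and $K\ge k-k/\ln T$. The sets $A$ lie in different clusters at the end of the first phase, so no final cluster meets two of them. The expected number of clusters is therefore $\Omega(WT^{k-1})=\Omega(T^k/\log^2T)$. □

### 6.3 Boxes

Finally we show that Theorem 1 is optimal. The target will consist of parallel slabs, but the algorithm will have to pay for a binary search along every axis, and these costs multiply.

**Theorem 7.** *Fix $d\ge1$. For $k\ge2$ and $m\ge k^{d+1}$, with $m$ sufficiently large in terms of $d$, there is a set of at most $m$ points in $\mathbb R^d$ on which every strictly local algorithm for axis-parallel boxes needs $\Omega((k\log m)^d)$ expected requests. The implied constant depends only on $d$.*

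**Proof:** Let $B=3^{(2d-1)\ell}$, where $\ell$ is the largest integer for which $(kB)^d\le m$. Since $m/k^d\ge m^{1/(d+1)}$, we have $\ell=\Omega(\log m)$. Take $S=\{0,\dots,(k-1)B\}^d$.

The *offset* of a value is its residue modulo $B$, written in ternary with the most significant digit first. Divide the digit positions into $2d-1$ consecutive *epochs* of length $\ell$. For an offset $\theta$, let $P(i,\theta)$ be the clustering into $k$ slabs by the hyperplanes $x_i=bB+\theta+\frac12$, for $0\le b\le k-2$.

*The user.* Draw independent uniform offsets $\theta_1,\dots,\theta_d$. Initially all axes are live and no digit is exposed. A *candidate* is a clustering $P(i,\theta)$ such that $i$ is live and $\theta$ agrees with the exposed digits of $\theta_i$.

- In step $t$, ask to split clusters that are pure for no candidate, until none remains. Then expose digit $t$ of every $\theta_i$.
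- At the end of each epoch, if at least two axes are live, then with probability $1/2$ retire a uniformly random one.
- After the last epoch, carry out one more round of such splits.

The user makes its random choices in advance and takes the target to be $P(i,\theta_i)$ for a surviving axis $i$. The target is always a candidate, so all requests are legal. Fix the algorithm's coins. The run up to any moment then depends only on the digits exposed and the retirements made so far.

*Good points.* Call position $t$ *central* for $x$ if all $d$ offsets of $x$ have digit 1 there. Call $x\in\{0,\dots,(k-1)B-1\}^d$ *good* if every epoch has at least $\gamma=\ell/(2\cdot3^d)$ central positions. For large $\ell$, at least half of these points are good, by the law of large numbers. We will show that, at the end of the script, each good $x$ satisfies
$$\mathbf E\big[1/|h(x)|\big]\ge(6d)^{-2d}(\gamma/B)^d.\tag{5}$$
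By (1), the expected number of clusters is then at least $\frac12(6d)^{-2d}((k-1)\gamma)^d$, and the theorem follows.

*Labels.* Fix a good $x$. Its *guard* in step $t$ is the first candidate for which $h(x)$ is pure when the splits of that step end. At an epoch boundary, with $t_0$ digits exposed, a *labelling* of the run gives each axis $i$ one of the following labels, whose condition must hold.

- *Fresh:* $i$ is live, and the offset of $x_i$ agrees with $\theta_i$ in the first $t_0$ digits.
- *Pinned with width $w_i$:* $i$ is live, and for every candidate $P(i,\theta)$, the points of $h(x)$ in the same slab as $x$ take at most $w_i$ values on axis $i$.
- *Closed with width $w_i$:* $i$ is retired, and $h(x)$ takes at most $w_i$ values on axis $i$.

Both $h(x)$ and the set of candidates only shrink. So closed axes stay closed, and pinned axes stay pinned while they are live. A labelling with $f$ fresh and $p$ pinned axes has *rank* $2f+p$ and *value*
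$$\Phi=\Big(\frac{\gamma\,3^{t_0}}B\Big)^f\prod_{i\text{ not fresh}}\frac1{w_i}.$$

*Claim.* Given a labelling of rank at least 2 at the start of an epoch, we can label some outcomes of the epoch with rank one less, so that $\mathbf E[\Phi']\ge\Phi/(6d)$. Here $\Phi'$ is the new value, taken to be 0 on unlabelled outcomes.

To prove the claim, condition on this epoch's digits for the axes that are not fresh. Consider the *reference run*, in which every fresh axis keeps agreeing with $x$ throughout the epoch. There are two cases.

*Case 1: in this epoch, some guard of the reference run uses a pinned axis $i$.* From that step on, $h(x)$ takes at most $w_i$ values on axis $i$. Since $p\ge1$ and $2f+p\ge2$, at least two axes are live. With probability at least $3^{-f\ell}/(2d)$, the reference run occurs and $i$ is then retired. On this event, label $i$ closed and keep the other labels. Then $\Phi'=3^{f\ell}\Phi$, as required.

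*Case 2: all these guards use fresh axes.* Let $t$ be a central position of the epoch, and let $P(i,\theta)$ be the guard in step $t$ of the reference run. Write $x_i=bB+o$, where $o$ is the offset. Let $I$ be the interval of offsets that share the first $t-1$ digits of $o$. Then $\theta\in I$, and $o$ lies in the middle third of $I$. Let $E_t$ be the event that

- all fresh axes other than $i$ agree with $x$ throughout the epoch;
- $\theta_i$ agrees with $o$ before position $t$, and its digit $t$ is 2 if $\theta<o$ and 0 otherwise;
- no axis is retired at the end of the epoch.

On $E_t$, the run equals the reference run through the splits of step $t$. So $h(x)$ is confined on one side of $x$ by the hyperplane at $bB+\theta+\frac12$. Every later candidate $P(i,\theta')$ has $\theta'\in I$, and its hyperplane at $bB+\theta'+\frac12$ is on the other side of $x$. We may therefore label $i$ pinned with width $|I|=B/3^{t-1}$ and keep the other labels. This gives
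$$\Pr[E_t]\ge\tfrac12\,3^{-(f-1)\ell-(t-t_0)},\qquad\Phi'=\frac{3^{(f-1)\ell+(t-t_0)}}{3\gamma}\,\Phi.$$
So $E_t$ contributes at least $\Phi/(6\gamma)$ to $\mathbf E[\Phi']$. These events are disjoint, because on $E_t$ the first disagreement with $x$ on a fresh axis is at position $t$. There are at least $\gamma$ of them, which proves the claim.

Initially all axes are fresh, the rank is $2d$, and $\Phi=(\gamma/B)^d$. After $2d-1$ epochs, a labelled run has rank 1, so one axis is pinned and the others are closed. The final round of splits makes $h(x)$ pure for a candidate on the pinned axis. Hence $|h(x)|\le\prod_iw_i=1/\Phi$ on every labelled run. Applying the claim once per epoch gives (5). □

## 7 Relation to the Local Model

The definition in [1] requires only that the points which move belong to the named clusters. Read literally, it lets an algorithm add those points to other existing clusters. A small change to the algorithms of [3] shows that our lower bounds for disjunctions do not extend to this weaker notion.

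**Theorem 8.** *Disjunctions over $\{0,1\}^n$ can be clustered with $O(n^2)$ requests by an algorithm that displays partitions and moves only points of the named clusters, if it may add them to unnamed clusters.*

**Proof:** Keep one bin per variable, place each point in the bin of a variable that it satisfies, and display the nonempty bins. On a merge request, move the points of the two clusters into a new *sealed* cluster, which changes only through later merges. Sealed clusters are pure, so a split request always names a bin. Delete that bin's variable and move each of its points to the bin of a remaining variable that it satisfies. This is possible because the bins of relevant variables are pure and are never deleted.

There are at most $n$ initial clusters and at most $n$ splits, each of which adds fewer than $n$ clusters. Each merge removes one cluster. □

Thus disjunctions can be clustered with polynomially many requests if the algorithm may use overlapping clusters, restart, or add points to unnamed clusters. If it may do none of these, Theorem 5 shows that even two clusters need $2^{\Omega(n^{1/3})}$ requests.

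## 8 Conclusions

We have determined how the bounds of [3] change when an algorithm must display a partition and leave unnamed clusters alone. The polynomial bounds for disjunctions become $2^{\Theta(\sqrt n)}$ in the worst case over $k$. For fixed $k\ge2$, the logarithmic generic bound becomes $|C|^k$ up to logarithmic factors. In fixed dimension $d$, for large $m\ge k^{d+1}$, the bound for intervals is raised to the power $d$.

Several questions remain. For two disjunctions, our bounds are $2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt n)}$, and we do not know the correct exponent. For unrestricted $k$, the constant $c$ in $e^{c\sqrt n}$ lies between $\ln4$ and $2$. Finally, our users postpone every merge until the splitting is over. It would be interesting to know whether strictly local algorithms can cluster disjunctions with polynomially many requests when the user picks a legal request at random.
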